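\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Ent}{\mathcal{E}}

\begin{document}
\title{The tradeoff between random bits and oracle calls in exact sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Von Neumann's rejection method evaluates the target distribution at only a few points, but it throws away the random bits of every rejected proposal. The method of Knuth and Yao wastes at most two bits, but it reads the whole distribution. We determine the tradeoff between these extremes. Consider distributions on $n$-bit strings that are bounded by a fixed multiple $C\geq2$ of the uniform one. With $Q$ expected evaluations, the best exact algorithm exceeds the entropy by $\Theta(1+n/Q)$ bits in the worst case. Thus boundedly many evaluations force a multiplicative loss, and order $n$ evaluations are necessary and sufficient for a bounded loss. We also find the optimal cost when the normalizing constant is unknown, and carry the tradeoff over to densities given by the supremum/infimum oracle of Devroye and Gravel.
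\end{abstract}

\section{Introduction}

This paper asks how many fair bits are needed to generate a random variable exactly when its distribution may be consulted only a few times. If the whole probability vector $p$ is at hand, the answer lies between the entropy $\Ent(p)$ and $\Ent(p)+2$ (Knuth and Yao \cite{KY}). If $p$ is too large to read, the standard tool is von Neumann's rejection method \cite{vN}. Devroye and Gravel \cite{DG} analyzed that method, counting both random bits and oracle calls. They observed that its discrete version is usually far from the entropy bound. For densities on $[0,1]^d$ and accuracy $\epsilon$, they matched the leading term $d\log_2(1/\epsilon)$ of the entropy bound, up to an additive term that grows with the roughness of the density.

Is the loss a defect of rejection, or must every method that makes few calls pay it? We show that every method pays, and we determine how much. Let $p$ be a distribution on $\{0,1\}^n$ with $p\leq C2^{-n}$. Rejection makes $C$ calls and spends about $Cn$ bits. Any exact algorithm that makes $Q$ calls wastes at least a constant times $C(n-2\log_2Q-12)/Q$ bits on some such $p$ (section \ref{s:discrete}). Conversely, once $Q/C$ exceeds an absolute constant, an explicit algorithm wastes only $O(Cn/Q+\log_2 2C)$ bits (sections \ref{s:amp} and \ref{s:known}). If $p$ is given only up to a constant factor, the first-order cost rises to $(2-1/C)n$ (section \ref{s:unknown}). For densities, no algorithm with a bounded number of calls attains $d\log_2(1/\epsilon)$ uniformly, and the unavoidable factor is $1+\Theta(C/Q)$ (section \ref{s:dens}).

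Recent entropy-efficient samplers by Draper and Saad \cite{DS1,DS2} take the table of weights or the distribution function as input, and their lower bounds \cite{DS3} concern memory. Langevin and Waese-Perlman \cite{LW} count the bits of a single accept-or-reject decision. In derandomization, it is classical that about $n$ bits suffice for many approximately independent trials \cite{IZ,GW}, and that about $n$ bits are needed to estimate an average \cite{CEG}. Those results tolerate a small error, whereas the loss found here is due entirely to exactness. Exact uniform generation by hashing appears in Bellare, Goldreich and Petrank \cite{BGP}, with the much stronger NP oracle. Approximate samplers have been made exact by rarely used corrections in Eden, Narayanan and T\v{e}tek \cite{ENT} and G\"obel et al.\ \cite{GLMP}, where the cost is time or queries. Other borrowed ideas are credited where they are used.

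\section{The discrete case}\label{s:discrete}

Logarithms are in base $2$, and constants in $O(\cdot)$ are absolute. Let $\Omega=\{0,1\}^n$ and $N=2^n$. An oracle returns the value of a weight function $a:\Omega\to[0,1]$ at any point. We write
\[
\theta=\frac1C=\frac1N\sum_x a(x)>0,\qquad p(x)=\frac{a(x)}{\theta N}.
\]
Except in section \ref{s:unknown}, $C$ is known. The oracle then amounts to an oracle for an arbitrary probability vector $p\leq C/N$, and $n-\log C\leq\Ent(p)\leq n$.

An algorithm is a possibly infinite decision tree. Each internal node reads a fair bit or calls the oracle, and each leaf carries an output $X$. As in \cite{DG}, computation with the answers is free. Let $T$ be the number of bits read and $R$ the number of calls. The algorithm is \emph{exact} for $a$ if it halts almost surely and $X$ has distribution $p$. A run that reads $T$ bits has probability $2^{-T}$, so exactness implies
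\begin{equation}\label{e:min}
T\geq\log(1/p(X)).
\end{equation}
We use two facts from \cite{KY}. A known distribution with $M$ atoms can be generated with at most $\log M+2$ expected bits. A coin of known bias can be tossed so that more than $i$ bits are read with probability at most $2^{-i}$.

Von Neumann's method draws $X$ uniformly, accepts it with probability $a(X)$, and otherwise starts again. It has $\E R=C$ and $\E T\leq C(n+2)$. Our first theorem limits all possible improvements.

\begin{theorem}\label{t:lower}
Let $Q\geq C\geq2$, $n>2\log Q+12$ and $s=\lceil N/C\rceil$. Suppose that for every $S\subseteq\Omega$ of size $s$, an algorithm with a membership oracle for $S$ returns an exactly uniform element of $S$ and has $\E R\leq Q$. Then, on average over $S$,
\[
\E T\geq\log s+\frac{C}{1024\,Q}\,(n-2\log Q-12).
\]
\end{theorem}

\begin{remark}
Here $\log s$ is the entropy. The proof shows that with probability of order $C/Q$ or more, the algorithm reads about as many bits as two samples would need.
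\end{remark}

The starting point is that short runs cannot notice whether the input is correctly normalized.

\begin{lemma}\label{l:local}
Run any algorithm on any oracle $a$. For an integer $b\geq0$ and a real $t\geq1$, let $G$ be the event that it halts with $T\leq b$ and $R\leq t$. If $\PP_a\{G,\,X=x\}>\pi\geq0$, then there is a set $V\ni x$ with
\[
|V|\leq t(\pi2^b+1)+1
\]
such that $\PP_{a'}\{X=x\}>\pi$ for every oracle $a'$ that agrees with $a$ on $V$.
\end{lemma}

\begin{proof}
More than $\pi2^b$ strings of $b$ bits lead to $G$ and to the output $x$. Choose $\lfloor\pi2^b\rfloor+1$ of them. Let $V$ consist of $x$ and the points queried on these runs. The same runs occur under $a'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
We have $s\leq N/2$ and $N>4096Q^2$. Put
\[
m=\frac{sQ}{N},\quad \Delta=\Big\lfloor\frac{N}{32Q}\Big\rfloor,\quad \delta=\frac\Delta s,\quad t=\lceil512mQ\rceil,\quad b=\Big\lfloor\log\frac{sN}{6t}\Big\rfloor .
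\]
Then $1\leq m\leq\min\{2Q/C,\,Q/2\}$, $\frac1{64m}\leq\delta\leq\frac1{32m}$, $t\leq513mQ\leq s/4$, and
\begin{equation}\label{e:gap}
b-\log s\geq\log\frac N{12t}\geq n-2\log Q-12>0.
\end{equation}
Let $G$ be as in Lemma \ref{l:local}. We show that $G$ fails noticeably often on sets that are slightly too small, and that the algorithm cannot tell such sets from legal ones.

\emph{Sets that are too small.} Run the algorithm on a set $S_0$ of size $s-\Delta$. Let $\pi_x=1/s$ for $x\in S_0$ and $\pi_x=0$ otherwise. We claim that $\PP_{S_0}\{G,X=x\}\leq\pi_x$. If not, Lemma \ref{l:local} gives a set $V\ni x$ with $|V|\leq3t2^b/s\leq N-s$. So we can add $\Delta$ points outside $V$ to $S_0$. The resulting set has size $s$, and its uniform distribution gives $x$ the mass $\pi_x$. Yet the algorithm returns $x$ with larger probability, a contradiction. Summing over $x$,
\begin{equation}\label{e:alarm}
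\PP_{S_0}\{G^c\}\geq\delta.
\end{equation}

\emph{Comparison with legal sets.} Let $\PP$ and $\PP_0$ refer to uniformly random sets of sizes $s$ and $s-\Delta$. Record the bits and answers until the algorithm halts or is about to exceed $b$ bits or $t$ calls. This record determines $G$.

Suppose that $i<t$ distinct points have been queried, of which $j$ were members. A new point is a member with probability $\rho=(s-j)/(N-i)$ under $\PP$, and $\rho_0=(s-\Delta-j)/(N-i)$ under $\PP_0$. The relative entropy of this answer, in natural units, is at most
\[
\frac{(\rho-\rho_0)^2}{\rho_0(1-\rho_0)}=\frac{\Delta^2}{(s-\Delta-j)(N-i-s+\Delta+j)}\leq\frac{\Delta^2}{(s/2)(N/4)}.
\]
Random bits and repeated queries contribute nothing. By the chain rule, the relative entropy of the record under $\PP$ with respect to $\PP_0$ is at most $8\Delta^2Q/(sN)=8\delta^2m\leq\delta/4$. For probability vectors, $\sum_i(\sqrt{u_i}-\sqrt{v_i})^2\leq\sum_iu_i\ln(u_i/v_i)$. By data processing,
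\[
\Big(\sqrt{\PP\{G^c\}}-\sqrt{\PP_0\{G^c\}}\Big)^2\leq\frac\delta4,
\]
and (\ref{e:alarm}) yields $\PP\{G^c\}\geq\delta/4$. Since $\PP\{R>t\}\leq Q/t\leq\delta/8$, we get
\[
\PP\{T>b\}\geq\frac\delta8\geq\frac{C}{1024Q}.
\]
By (\ref{e:min}), $T\geq\log s$ on every run. The theorem now follows from (\ref{e:gap}).
\end{proof}

\section{Amplification algorithm}\label{s:amp}

Our algorithms need a way to repeat an unlikely experiment many times, exactly, for the bit cost of a few repetitions. A \emph{trial} is a procedure that halts almost surely and either returns a value or fails. To run it on an infinite string $\omega$ is to use $\omega$ as its source of bits.

For an infinite binary string $h$ and $w\in\{0,1\}^\ell$, define the string $h*w$ by
\[
(h*w)_i=\sum_{j=1}^\ell w_jh_{i+j-1}\bmod2 .
\]
This is linear in $w$, and its first $M$ bits depend on at most the first $M+\ell$ bits of $h$. If $h$ is uniform and $w\neq0$, then $h*w$ is uniform, because each of its bits involves a bit of $h$ that the earlier ones do not. So for independent uniform $\omega$ and $h$, the strings $\omega\oplus h*w$ are uniform and pairwise independent.

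Algorithm \ref{a:amp} runs the trial on these strings, as in two-point sampling \cite{CG}, and looks for an isolated success, as in Valiant and Vazirani \cite{VV}. Isolation introduces a bias, which we remove with the following Bernoulli factory.

\medskip\noindent\textbf{Doubling} (Nacu and Peres \cite{NP}; Huber \cite{Hu}). \emph{Given independent tosses of a coin with unknown bias $\rho\in[0,1/4]$, one can produce a toss of bias exactly $2\rho$. The expected number of tosses used is bounded by an absolute constant.}

\medskip\noindent Any auxiliary randomness in such a factory costs $O(1)$ expected bits. Indeed, given the tosses so far, the choice between continuing, heads and tails has a known distribution with three atoms.

\begin{algorithm}[h]
\caption{Amplification of a trial, with parameter $\kappa=2^\ell\geq2$}\label{a:amp}
\begin{algorithmic}[1]
\STATE Let $\omega,h$ be independent uniform strings, whose bits are drawn only when needed.
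\STATE Run the trial on $\omega\oplus h*w$ for all $w\in\{0,1\}^\ell$. Fail unless exactly one run succeeds. Let $\omega^\star$ be the string of that run and $Z$ its value.
\STATE Define a coin as follows: draw a fresh uniform string $h'$, and show heads if the trial succeeds on $\omega^\star\oplus h'*w$ for some $w\neq0$. Call its bias $\rho(\omega^\star)$.
\STATE Draw $I$ with $\PP\{I=i\}=2^{-i-1}$, $i\geq0$. By doubling, make $I$ tosses of bias $2\rho(\omega^\star)$.
\STATE Return $Z$ if all $I$ tosses are heads. Otherwise fail.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:amp}
Suppose that a trial returns each value $z$ with probability $\pi(z)$, where $\sum_z\pi(z)\leq1/(4\kappa)$. Suppose that it makes $r$ expected calls, and that its number of bits $T$ satisfies
\begin{equation}\label{e:tail}
\E(T-b)^+\leq b/\kappa.
\end{equation}
Then Algorithm \ref{a:amp} returns each $z$ with probability exactly $\kappa\pi(z)/2$. It uses $O(\kappa r)$ expected calls and $O(b+\log\kappa)$ expected bits.
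\end{theorem}

\begin{remark}\label{r:coins}
If a trial reads at most $b_0$ bits, apart from at most $c$ coins of known bias, then (\ref{e:tail}) holds with $b=b_0+c\log(2\kappa)$. This is because each coin exceeds $\log(2\kappa)$ bits by at most $1/\kappa$ in expectation.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t:amp}]
By the union bound, $\rho(\xi)\leq1/4$ for every string $\xi$, so doubling applies. Given $\omega$ and $h$, the last step accepts with probability
\[
\sum_{i\geq0}2^{-i-1}(2\rho(\omega^\star))^i=\frac1{2(1-\rho(\omega^\star))}.
\]
Fix $w$ and put $\xi=\omega\oplus h*w$. This string is uniform and independent of $h$, and the other strings are $\xi\oplus h*w'$ with $w'\neq0$. Given $\xi$, all other runs therefore fail with probability $1-\rho(\xi)$. This factor cancels, and the algorithm returns $z$ through the index $w$ with probability $\pi(z)/2$. Now sum over $w$.

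Consider a batch of runs, either the one in step 2 or the one behind a toss of the coin. Each string of the batch is uniform. For a toss, this holds conditionally on $\omega$, $h$ and everything done earlier. So the batch makes at most $\kappa r$ expected calls. The largest number $M$ of bits read by one of its runs satisfies $\E M\leq b+\kappa\E(T-b)^+\leq2b$, and the batch reveals at most $3M+2\ell$ bits of $\omega$, $h$ and $h'$. The expected number of batches is $O(1)$, and Wald's identity completes the proof.
\end{proof}

\section{A rejection algorithm for normalized weights}\label{s:known}

We view the random bits as a supply of probability and $p$ as a demand. The algorithm matches supply with demand inside a small random block of points. It moves to a block twice as large only if its own share of the supply is left unmatched. Matching by successive scales goes back to Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. We merge blocks along the edges of expanders, as in the generator of Impagliazzo, Nisan and Wigderson \cite{INW}. The following standard lemma (compare \cite{GW}) is proved in Appendix \ref{app}.

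\begin{lemma}\label{l:exp}
Let $\nu\geq0$ be an integer. All arguments below are uniform and independent, and the bounds hold for every $F:\{0,1\}^\nu\to\mathbb R$.
\begin{enumerate}
\item[(i)] For $0<\lambda\leq1/2$, there are permutations $\Gamma_e$ of $\{0,1\}^\nu$, indexed by all strings $e$ of some length $O(\log(1/\lambda))$, such that
\[
\Var\,\frac{F(y)+F(\Gamma_ey)}2\leq\frac{1+\lambda}2\,\Var F.
\]
\item[(ii)] For every power of two $k\geq2$, there are maps $x_1,\dots,x_k$ from the strings $y$ of some length $\nu+O(\log k)$ to $\{0,1\}^\nu$, such that each $x_i(y)$ is uniform and
\[
\Var\,\frac1k\sum_{i=1}^kF(x_i(y))\leq\frac2k\,\Var F.
\]
\end{enumerate}
\end{lemma}

Fix a power of two $m\geq8$ and let $J=2\log m$. Let $k$ be the least power of two with $k\geq2C$, and $\kappa$ the largest power of two with $\kappa\leq Cm/4$.

\emph{Blocks.} A block of level $0$ is a string $y$ from Lemma \ref{l:exp}(ii) with $\nu=n$. It lists the points $x_1(y),\dots,x_k(y)$. Given the blocks of level $j$, apply Lemma \ref{l:exp}(i) to them with $\lambda=2^{-j-1}$. A block of level $j+1$ is a pair $(y,e)$. Its children are $y$ and $\Gamma_ey$, and its list is the concatenation of their lists. Thus a block of level $j$ lists $k2^j$ points, possibly with repetitions. To \emph{move up} from $y$, draw $e$ and one more bit, and go to $(y,e)$ or $(\Gamma_e^{-1}y,e)$ according to that bit.

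\emph{Supply and demand.} Each block $z$ has a supply $\alpha_z\geq0$ and a demand $\beta_z$. The demand is a nonnegative vector indexed by $\Omega$, with total mass $|\beta_z|$. The matched amount and the leftovers are
\[
\mu_z=\min\{\alpha_z,|\beta_z|\},\qquad\alpha'_z=\alpha_z-\mu_z,\qquad\beta'_z=\Big(1-\frac{\mu_z}{|\beta_z|}\Big)\beta_z,
\]
with $0/0=0$. At level $0$ we set
\[
\alpha_z=1,\qquad\beta_z(x)=\frac{a(x)}{\theta k}\,\big|\{i:x_i(z)=x\}\big|.
\]
At higher levels, $\alpha_z$ is the average of $\alpha'$ over the two children, and $\beta_z$ is the average of $\beta'$. All these quantities are determined by the weights of the points listed by $z$.

\begin{algorithm}[h]
\caption{Exact generation when $C$ is known}\label{a:main}
\begin{algorithmic}[1]
\STATE Draw a uniform block $z$ of level $0$. \COMMENT{First phase}
\FOR{$j=0,\dots,J$}
\STATE Evaluate $a$ on the list of $z$.
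\STATE With probability $\mu_z/\alpha_z$, return $X$ drawn from $\beta_z/|\beta_z|$.
\STATE If $j<J$, move up.
\ENDFOR
\STATE Repeat Algorithm \ref{a:amp}, with parameter $\kappa$ and the trial of Algorithm \ref{a:dem}, until it succeeds. Return its value. \COMMENT{Second phase}
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{A trial that finds unmatched demand}\label{a:dem}
\begin{algorithmic}[1]
\STATE Draw a uniform block $z$ of level $0$ and a uniform entry $X$ of its list.
\STATE Fail with probability $1-a(X)$.
\FOR{$j=0,\dots,J$}
\STATE Evaluate $a$ on the list of $z$. Fail with probability $\mu_z/|\beta_z|$.
\STATE If $j<J$, move up.
\ENDFOR
\RETURN $X$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:upper}
For every $C\geq1$ and every probability vector $p\leq C/N$, Algorithm \ref{a:main} is exact, and
\[
\E R=O(Cm),\qquad\E T\leq n+O\Big(\frac nm+\log2C\Big).
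\]
\end{theorem}

Together with Theorem \ref{t:lower}, this gives the main result. Consider the algorithms that are exact and have $\E R\leq Q$ for all $p\leq C/N$. Let $W(n,C,Q)$ be the infimum, over these algorithms, of the waste $\sup_p(\E T-\Ent(p))$.

\begin{theorem}\label{t:main}
There is an absolute constant $K$ such that, for $C\geq2$ and $Q\geq KC$,
\[
\frac{C\,(n-2\log Q-12)}{1024\,Q}\leq W(n,C,Q)\leq K\Big(\frac{Cn}Q+\log C\Big).
\]
For each fixed $C\geq2$, uniformly over $n\geq2$ and $Q\geq C$,
\[
W(n,C,Q)=\Theta\Big(1+\frac nQ\Big).
\]
\end{theorem}

\begin{remark}
If the second phase is replaced by an arbitrary output, the total variation error is at most $1/m$ and the cost is $n+O(\log2C)$ bits (see Lemma \ref{l:match}). The term $Cn/Q$ is therefore the price of exactness.
\end{remark}

\begin{remark}
The bounds of Theorem \ref{t:upper} also hold when $p\leq Cq$ for any proposal $q$ that is computed from $n$ fair bits. Take $a(x)$ to be the value of $p/(Cq)$ at the point computed from $x$.
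\end{remark}

The next lemma allows a little mass to be missing, which is needed in section \ref{s:dens}.

\begin{lemma}\label{l:match}
Let $\theta=1/C$, and let $a:\Omega\to[0,1]$ have mean in $[\theta(1-1/m),\theta]$. There is a vector $v\geq0$ with $|v|\leq1/m$ for which the following hold.
\begin{enumerate}
\item[(i)] The first phase of Algorithm \ref{a:main} returns $x$ with probability $a(x)/(\theta N)-v(x)$. It uses $O(Cm)$ expected calls and at most $n+O(\log2C)$ expected bits.
\item[(ii)] Algorithm \ref{a:dem} returns $x$ with probability $\theta v(x)$. It uses $O(m)$ expected calls and satisfies (\ref{e:tail}) with $b=n+O(J\log k+J^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z_0,\dots,Z_J$ be the blocks visited, where we keep moving up after the procedure has stopped. If $\sigma$ is the extra bit used in a move, then $(Z_j,e,\sigma)\mapsto(Z_{j+1},\sigma)$ is a bijection. So every $Z_j$ is uniform, and given $Z_{j+1}$, the block $Z_j$ is either child with probability $1/2$. Since $e$ and $\sigma$ are fresh, all earlier choices are conditionally independent of $Z_{j+1}$ given $Z_j$. By induction on $j$,
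\begin{align*}
\PP\{\text{the first phase reaches level }j\mid Z_j=z\}&=\alpha_z,\\
\PP\{\text{the trial reaches level }j,\ X=x\mid Z_j=z\}&=\theta\beta_z(x),
\end{align*}
and the corresponding probabilities of getting past level $j$ are $\alpha'_z$ and $\theta\beta'_z(x)$.

Put $v=\E\beta'_{Z_J}$. Then the trial returns $x$ with probability $\theta v(x)$. Since $\E\beta_{Z_{j+1}}=\E\beta'_{Z_j}$, the output probabilities of the first phase telescope:
\[
\sum_{j=0}^J\E\Big(\mu_{Z_j}\frac{\beta_{Z_j}}{|\beta_{Z_j}|}\Big)=\sum_{j=0}^J\E\big(\beta_{Z_j}-\beta'_{Z_j}\big)=\frac a{\theta N}-v.
\]

Let $\Lambda(z)$ be the average of $a/\theta$ over the list of $z$. By induction, $\alpha_z-|\beta_z|=1-\Lambda(z)$. Hence
\[
\alpha'_z=(1-\Lambda(z))^+,\qquad|\beta'_z|=(\Lambda(z)-1)^+.
\]
Write $\Lambda_j=\Lambda(Z_j)$. Its mean lies in $[1-1/m,1]$. As $\Var\,a\leq\theta$, Lemma \ref{l:exp} gives $\Var\,\Lambda_0\leq2/(k\theta)\leq1$ and
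\[
\Var\,\Lambda_j\leq2^{-j}\prod_{i\geq0}(1+2^{-i-1})\leq4\cdot2^{-j}.
\]
The positive and negative parts of $\Lambda_j-\E\Lambda_j$ each have mean at most half the standard deviation. Since $1/m=2^{-J/2}$, for $j\leq J$ we get
\begin{equation}\label{e:left}
\E|\beta'_{Z_j}|\leq2^{-j/2},\qquad\E\alpha'_{Z_j}\leq2\cdot2^{-j/2}.
\end{equation}
In particular, $|v|\leq1/m$.

Drawing $Z_0$ takes $n+O(\log k)$ bits. Level $j$ takes $k2^j$ calls and $O(j+\log k)$ expected bits. By (\ref{e:left}), the first phase reaches level $j$ with probability $O(2^{-j/2})$. Summing over $j\leq J$ gives the costs in (i).

The trial reaches level $j$ with probability $O(\theta2^{-j/2})$, so it makes $1+O(\theta km)=O(m)$ expected calls. It reads at most $n+O(\log k+J^2)$ bits apart from $J+2$ coins. Also $\log\kappa\leq\log k+J$, so Remark \ref{r:coins} gives the stated $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
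By Lemma \ref{l:match}, the first phase returns $x$ with probability $p(x)-v(x)$, and the second phase is entered with probability $|v|$. We may assume $|v|>0$. The trial succeeds with probability $\theta|v|\leq\theta/m\leq1/(4\kappa)$, so Theorem \ref{t:amp} applies. The second phase therefore has output distribution $v/|v|$, and the algorithm is exact.

One amplification succeeds with probability $\kappa\theta|v|/2$. The unconditional expected number of amplifications is thus
\[
|v|\cdot\frac2{\kappa\theta|v|}\leq\frac{16}m.
\]
Each takes $O(\kappa m)=O(Cm^2)$ expected calls and $O(n+J\log k+J^2)$ expected bits. Since $J^2=O(m)$, the second phase contributes $O(Cm)$ calls and $O(n/m+\log2C)$ bits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
The lower bound is Theorem \ref{t:lower} when it is positive, and otherwise follows from $W\geq0$. For the upper bound, use Theorem \ref{t:upper} with $m$ of order $Q/C$, and recall that $\Ent(p)\geq n-\log C$.

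Now fix $C$. For $C\leq Q<KC$, von Neumann's method supplies the upper bound. If $2\log Q+12\leq n/2$, Theorem \ref{t:lower} gives $W\geq Cn/(2048Q)$. Otherwise $n/Q=O(1)$. In all cases $W\geq\log(4/3)$, because by (\ref{e:min}) a uniform distribution on $3N/4$ points requires $T\geq n$.
\end{proof}

\section{A rejection algorithm for unnormalized weights}\label{s:unknown}

Von Neumann's method does not need to know $\theta$. The same tools show what this convenience costs.

Fix an integer $0\leq u\leq n$ and a number $\tau\in\{1/2,1/4,\dots\}$. Apply Lemma \ref{l:exp}(ii) with $\nu=n-u$ and $k=16/\tau^3$. A block is now a string $y$ from that lemma, and it lists all $2^u$ completions of each $x_i(y)$ to $n$ bits. Let $A(y)$ be the average of $a$ over this list. A function with values in $[0,1]$ has variance at most $1/4$, so for a uniform block $Y$,
\[
\E A(Y)=\theta,\qquad\Var\,A(Y)\leq\tau^3/32.
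\]
Define
\[
c(y,y')=(1-A(y))\Big(\frac{A(y')}{A(y)+\tau}-1\Big)^+\leq\frac1\tau.
\]
The \emph{repair trial} draws independent uniform blocks $Y,Y'$ and returns $Y'$ with probability $\tau(1-\tau)c(Y,Y')$.

\begin{algorithm}[h]
\caption{Exact generation when $\theta$ is unknown}\label{a:unk}
\begin{algorithmic}[1]
\REPEAT
\IF{a coin of bias $\tau$ shows heads}
\STATE Apply Algorithm \ref{a:amp} with $\kappa=2/\tau^2$ to the repair trial. If it succeeds, select its value.
\ELSE
\STATE Draw a uniform block $Y$ and select it with probability $A(Y)$.
\STATE If $Y$ was not selected, draw a uniform block $Y'$ and select it with probability $\min\{1,A(Y')/(A(Y)+\tau)\}$.
\ENDIF
\UNTIL{a block is selected}
\RETURN an entry of its list, chosen with probability proportional to $a$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:unk}
\begin{enumerate}
\item[(i)] Suppose that an algorithm is exact for all nonzero $a:\Omega\to[0,1]$, and let $1\leq Q\leq N$. On every $a$ for which $\E R\leq Q$,
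\[
\E T\geq n+(1-\theta)(n-\log Q)-\log(1/\theta)-31.
\]
\item[(ii)] Algorithm \ref{a:unk} is exact for all nonzero $a$. If $\theta\geq\tau$, then $\E R=O(2^u\tau^{-4})$ and
\[
\E T\leq n+(1-\theta)(n-u)+O\big(n\tau/\theta+\log(1/\tau)\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $\theta$, and any budget with $Q\to\infty$ and $\log Q=o(n)$, the optimal cost is $(2-\theta+o(1))n$: take $u=0$ and let $\tau\to0$ slowly. With the same budget and $\theta$ known, it is $(1+o(1))n$. The lower bound holds for each input separately, even for constant $a$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t:unk}]
For (i), let $B=\lfloor2n-\log Q\rfloor\geq n$. We claim that for integers $n\leq b\leq B$,
\begin{equation}\label{e:two}
\PP\{T\leq b\}\leq\theta+9\eta,\qquad\text{where }\eta=2^{-(B-b)/2}.
\end{equation}
We may assume $\eta\leq1/8$. Let $G$ be as in Lemma \ref{l:local} with $t=Q/\eta$, and put $\pi_x=a(x)/((1-4\eta)N)\leq2/N$. If $\PP\{G,X=x\}>\pi_x$, that lemma gives $V\ni x$ with $|V|\leq4t2^{b-n}\leq4\eta N$. Replace $a$ by $1$ outside $V$. The total weight is then at least $(1-4\eta)N$, so the correct probability of $x$ is at most $\pi_x$, a contradiction. Hence $\PP\{G\}\leq\theta/(1-4\eta)\leq\theta+8\eta$. Adding $\PP\{R>t\}\leq\eta$ proves (\ref{e:two}).

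By (\ref{e:min}), $\PP\{T>b\}=1$ for $b<\log(\theta N)$. Therefore
\[
\E T=\sum_{b\geq0}\PP\{T>b\}\geq\log(\theta N)+(1-\theta)(B-n+1)-\frac9{1-2^{-1/2}},
\]
which gives (i).

For (ii), the inequality $(z-\tau)^+\leq z^2/(4\tau)$ shows that the repair trial succeeds with probability at most
\[
\E\big(A(Y')-A(Y)-\tau\big)^+\leq\frac{2\Var\,A(Y)}{4\tau}\leq\frac{\tau^2}{64}\leq\frac1{4\kappa}.
\]
This holds for every $a$, so Theorem \ref{t:amp} always applies. If there are $M$ blocks, one round selects $y$ with probability
\[
\frac{1-\tau}M\,\E\Big[A(y)+(1-A(Y))\min\Big\{1,\frac{A(y)}{A(Y)+\tau}\Big\}+c(Y,y)\Big]=\frac{A(y)}M\,\E\,\frac{1-\tau^2}{A(Y)+\tau}.
\]
This is proportional to $A(y)$. Every point occurs equally often in the lists taken together, so the output has distribution $p$.

By Jensen's inequality, a round succeeds with probability at least $(1-\tau^2)\theta/(\theta+\tau)$. For $\theta\geq\tau$, the expected number of rounds is thus $1+O(\tau/\theta)$. Let $\ell=\log M=n-u+O(\log(1/\tau))$. By Theorem \ref{t:amp} and Remark \ref{r:coins}, a round uses $O(k2^u/\tau)$ expected calls and at most $(2-\theta)\ell+O(1+\tau\ell)$ expected bits. The final choice uses at most $u+\log k+2$ expected bits. Adding these costs gives (ii).
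\end{proof}

\section{Densities with compact support}\label{s:dens}

We return to the setting of Devroye and Gravel \cite{DG}. The target is a density $f\leq C$ on $[0,1]^d$, and one call gives the supremum and infimum of $f$ on a closed rectangle. The output $X_\epsilon$ must be an $\epsilon$-approximation: it can be coupled with an $X$ of density $f$ so that $\|X-X_\epsilon\|_\infty\leq\epsilon$ almost surely. Let $\mathcal F(C,L)$ be the class of such densities for which $g=f/C$ is $L$-Lipschitz in the maximum norm. Both $C$ and $L\geq1$ are known, and $\theta=1/C=\int g$.

\begin{theorem}\label{t:dens}
\begin{enumerate}
\item[(i)] Let $m\geq8$ be a power of two and $r=\lceil\log(LCm)\rceil$. There is an algorithm that gives an $\epsilon$-approximation for all $f\in\mathcal F(C,L)$, with $\E R=O(Cm)$ and
\[
\E T\leq d\max\Big\{r,\Big\lceil\log\frac1{2\epsilon}\Big\rceil\Big\}+O\Big(\frac{dr}m+\log2C\Big).
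\]
\item[(ii)] Fix $d$ and $Q\geq C>2$, and let $\epsilon\downarrow0$. If an algorithm gives an $\epsilon$-approximation with $\E R\leq Q$ for all $f\in\mathcal F(C,1/\epsilon)$, then for some $f$ in this class,
\[
\E T\geq\Big(1+\frac C{1024Q}-o(1)\Big)\,d\log\frac1\epsilon.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
With $L=1/\epsilon$, the two parts show that the optimal coefficient of $d\log(1/\epsilon)$ is $1+\Theta(C/Q)$ when $Q/C$ is large. Part (ii) applies in particular to algorithms that are valid for all Riemann-integrable densities. Its hard density depends on $\epsilon$, so there is no conflict with the bound of \cite{DG} for a fixed $f$.
\end{remark}

\begin{remark}
Take $m$ of order $d\log(2dLC)$, and let $\epsilon$ be a sufficiently small power of two. Then (i) gives $d\log(1/(2\epsilon))+O(\log2C)$ bits with $O(Cd\log(2dLC))$ calls. The additive term does not depend on $d$ or $L$. The corresponding term in \cite{DG} is at least $4C(d+1)$.
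\end{remark}

\begin{proof}[Proof of Theorem \ref{t:dens}]
For (i), cut the cube into cells of side $2^{-r}$, indexed by $\Omega$ with $n=dr$. Let $a(x)$ be the infimum of $g$ on cell $x$, which costs one call. We regard vectors on $\Omega$ as step functions. Then $0\leq g-a\leq L2^{-r}\leq\theta/m$, so Lemma \ref{l:match} applies. Our procedures will return dyadic cubes, and we identify a cube with the uniform distribution on it. In this sense, the first phase has output density $a/\theta-Nv$, and Algorithm \ref{a:dem} has output density $\theta Nv$.

The missing part $g-a$ is produced by a quadtree trial in the manner of \cite{DG}. Let $(X,U)$ be uniform on $[0,1]^{d+1}$. Reveal $i=r,r+1,\dots$ digits of every coordinate, calling the oracle on the current cube of $X$. Stop once the closed interval of $U$ avoids both $a(X)$ and the interval $[\inf g,\sup g]$ of that cube. The condition $a(X)<U\leq g(X)$ is then decided. Return the cube if it holds, and fail otherwise. The unrevealed digits are uniform, so the output density is $g-a$.

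This trial continues past $i$ digits with probability at most $(L+4)2^{-i}\leq2^{r-i}$. Hence it makes $O(1)$ expected calls and satisfies (\ref{e:tail}) with $b=(d+1)(r+\log\kappa)=O(dr)$.

In the second phase of Algorithm \ref{a:main}, let a fair bit choose between this trial and Algorithm \ref{a:dem}. The mixed trial has output density
\[
\tfrac12(\theta Nv+g-a)=\tfrac\theta2\big(f-(a/\theta-Nv)\big).
\]
This has mass at most $\theta/m$, and it is proportional to what the first phase leaves out. As in the proof of Theorem \ref{t:upper}, the total output density is exactly $f$, and the expected number of amplifications is at most $32/m$. The cost so far is $O(Cm)$ calls and $dr+O(dr/m+\log2C)$ bits. Finally, add uniform digits until the cube has side at most $2\epsilon$, and return its center. This takes at most $d(\lceil\log(1/(2\epsilon))\rceil-r)^+$ bits.

For (ii), cut the cube into $N=2^n$ dyadic cells whose side lies between $\epsilon\log(1/\epsilon)$ and $2\epsilon\log(1/\epsilon)$. Then $n\sim d\log(1/\epsilon)$. Let $D(x)$ be the distance, in the maximum norm, from $x$ to the union of the cell boundaries. Define
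\[
\psi=(1-D/\epsilon)^+,\qquad\varphi=\min\{1,(D/\epsilon-4)^+\}.
\]
We have $\int\psi\to0$ and $\int\varphi\to1$. Let $s'=N(\theta-\int\psi)/\int\varphi$ and $s=\lceil s'\rceil$, so that $N/s\to C$. For a union $S$ of $s$ cells, put
\[
g_S=\psi+\frac{s'}s\,\varphi\,\mathbf 1_S .
\]
The two terms have disjoint supports and $\int g_S=\theta$. Thus $Cg_S\in\mathcal F(C,1/\epsilon)$.

A call on a rectangle can be answered with at most one membership query to $S$. If the rectangle meets $\{\varphi>0\}$ in at most one cell, that query determines $g_S$ on the rectangle. Otherwise, by convexity, the rectangle contains points with $D=0$ and points with $D=2\epsilon$. The supremum of $g_S$ is then $1$ and the infimum is $0$.

Almost surely $D(X)<\epsilon$ or $D(X)>4\epsilon$. The second case occurs exactly when $X_\epsilon\in[0,1]^d$ and $D(X_\epsilon)>5\epsilon/2$. It has probability $1-o(1)$, the same for all $S$. In that case $X_\epsilon$ lies in the cell of $X$, which is uniform among the cells of $S$. Repeating the algorithm until this case occurs gives an exact uniform sampler for $S$. By Wald's identity, both expected costs grow by a factor $1+o(1)$. Now apply Theorem \ref{t:lower} with $N/s$ in place of $C$ and a budget of $(1+o(1))Q$, and note that $\log s\sim n$.
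\end{proof}

\section{Conclusion and outlook}

When the target is a black box, entropy alone does not determine the bit complexity of exact generation. For fixed $C$, wasted bits and oracle calls are inversely proportional until the waste reaches a constant. When $C$ grows with $n$, our bounds leave an additive gap of order $\log C$, and we do not know whether that term can be removed from Theorem \ref{t:main}. The sharp constant in front of $Cn/Q$ is also open, as is the exact tradeoff for proposals whose atoms have very different sizes.

\appendix
\section{Expanders and the proof of Lemma \ref{l:exp}}\label{app}

We use the Margulis--Gabber--Galil expander in the form of \cite[Theorem 8.2]{HLW}. On $(\mathbb Z/M\mathbb Z)^2$, take the four maps that send $(x,y)$ to
\[
(x+2y,\,y),\quad(x+2y+1,\,y),\quad(x,\,y+2x),\quad(x,\,y+2x+1),
\]
and their inverses. For every $M$, averaging over these eight permutations is an operator of $L_2$-norm at most $5\sqrt2/8<1$ on functions of mean zero.

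For even $\nu$, take $M=2^{\nu/2}$ and let $e$ describe a composition of $O(\log(1/\lambda))$ of these permutations. For odd $\nu$, do this on the first $\nu-1$ bits, and add one more bit of $e$ to the last bit modulo $2$. In both cases, $PF(y)=\E_eF(\Gamma_ey)$ satisfies $\|PF\|_2\leq\lambda\|F\|_2$ whenever $F$ has mean zero. The covariance of $F(y)$ and $F(\Gamma_ey)$ is therefore at most $\lambda\Var F$, which proves (i).

For (ii), take $\lambda=1/k$. Truncating the strings $\omega\oplus h*w$ of section \ref{s:amp} gives pairwise independent uniform labels $e_1,\dots,e_k$ from $O(\log k)$ bits. Let $y$ consist of these bits and a point $x\in\{0,1\}^\nu$, and set $x_i(y)=\Gamma_{e_i}x$. Each $x_i(y)$ is uniform. For $i\neq j$, the covariance of $F(x_i(y))$ and $F(x_j(y))$ equals $\Var(PF)\leq k^{-2}\Var F$. So the variance of the average is at most $(k^{-1}+k^{-2})\Var F\leq(2/k)\Var F$. \qed

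\end{document}
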